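\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[round]{natbib}
\usepackage[margin=1.1in]{geometry}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newcommand{\A}{\mathcal A}
\newcommand{\X}{\mathcal X}
\newcommand{\E}{\mathbb E}
\newcommand{\sumA}{\sum_{a\in\A}}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{\bf A Simpler Proof of Optimal Retargeting\\via One Quadratic Identity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Retargeting counters limited overlap in policy learning by reweighting the population on which policies are compared. The main result of \citet{kallus2021} gives the weights and reference policy that minimize the worst-case estimation variance. We give a short, self-contained solution of this minimax problem for any number of actions. It uses one quadratic identity, the fact that a maximum is at least an average, and the Cauchy--Schwarz inequality. With two actions we recover the original result exactly. With three or more, the original statement is false, as we show by explicit examples. We correct its formulas, prove all four of its conclusions for the corrected formulas with no added assumptions, and show that the optimum is unique.
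\end{abstract}

\noindent{\it Keywords:} policy learning, overlap, minimax variance, reference policy.

\section{Introduction}\label{sec:intro}

Observational data say little about an action in contexts where it was rarely taken. Estimates of policy value inherit this uncertainty, and so do the treatment rules learned from them. \citet{kallus2021} proposed to give such contexts less weight, which leaves the best policy unchanged when the policy class is well specified.

Choosing the weights is a minimax problem. One picks weights and a reference policy so that the value of every policy, measured against the reference, can be estimated with small variance. The main result of \citet{kallus2021} is a closed-form solution: his Lemma~3.4, with Lemma~3.3 for two actions. The argument first reduces the problem to extreme points. It then enumerates critical points for two actions, solves a Karush--Kuhn--Tucker (KKT) system for more, and finds the weights with a further Lagrange multiplier.

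In this paper we obtain the upper and lower bounds from a single identity between three real numbers. The proof involves no derivatives, multipliers, or duality theorem. It also exposes two errors in the original multiple-action statement: the variance function is wrong whenever there are at least three actions, and the reference policy can be negative and suboptimal when there are at least four. That statement therefore has no proof as written. Theorem~\ref{thm:main} solves the same problem in the same generality, and Lemma~\ref{lem:compare} determines which parts of the original formulas survive. The complete proof of the theorem consists of the proofs of Lemma~\ref{lem:greedy} and Theorem~\ref{thm:main} in Appendix~\ref{app:proofs}.

\subsection{Problem set up}\label{sec:setup}

We keep the notation of \citet{kallus2021}, whose lemma numbers and formulas we quote from the arXiv version. There are covariates $X\in\X$ and a set $\A$ of $m$ actions, $2\le m<\infty$. Given $X=x$, action $a$ has propensity $\phi(a\mid x)>0$, and its reward has mean $\mu(a\mid x)$ and finite variance $\sigma^2(a\mid x)$. Write
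\[
\zeta(a\mid x)=\frac{\sigma^2(a\mid x)}{\phi(a\mid x)}.
\]
A policy $\pi$ assigns a probability vector $\pi(\cdot\mid x)$ on $\A$ to each $x$, and $\Pi$ is the set of all policies. A weight $w$ is a positive function on $\X$. A reference $\rho$ is any real-valued function on $\A\times\X$; it need not be a policy. All functions are measurable. When $x$ is fixed we drop it and write $\zeta_a,\pi_a,\rho_a$. Finally, $t_+=\max(t,0)$.

\subsection{Related Literature}\label{sec:lit}

\paragraph{Overlap weights and retargeting.}
Variance-minimizing target populations for average effects are due to \citet{crump2009} and \citet{li2018}, and were extended to several treatments by \citet{li2019}. Our last step, optimizing the weights by Cauchy--Schwarz, is the standard argument in this literature. The minimax formulation for policy learning is that of \citet{kallus2021}. His multiple-action formulas recur in the discussion by \citet{lll2020} and in the rejoinder \citep{kallus2020}. We know of no earlier correction or alternative proof.

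\paragraph{Enclosing balls and minimax estimation.}
At a fixed $x$, the best reference is the center of the smallest ball containing the simplex in a weighted Euclidean norm. The link between smallest balls and distributions of maximal variance is classical; \citet[Theorem~1.1(b)]{lim2020} derive it for general compact sets from a minimax theorem. For points on a common sphere, finding the smallest ball reduces to a projection, a fact used by \citet{scholkopf2001}. These ideas motivate our identity. To our recollection, a truncation at the threshold in Theorem~\ref{thm:main} already occurs in the minimax multinomial estimator of \citet{trybula1958} for weighted squared loss, so we claim no novelty for the threshold. Our proofs invoke none of these results.

\section{Centering the Retargeted Objective}\label{sec:center}

The retargeted and centered objective, and its worst-case variance criterion, are
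\begin{align*}
R(\pi;w,\rho)&=\E\Bigl[w(X)\sumA\bigl(\pi(a\mid X)-\rho(a\mid X)\bigr)\mu(a\mid X)\Bigr],\\
\Omega(w,\rho)&=\sup_{\pi\in\Pi}\E\Bigl[w^2(X)\sumA\zeta(a\mid X)\bigl(\pi(a\mid X)-\rho(a\mid X)\bigr)^2\Bigr]\in[0,\infty].
\end{align*}
The task is to minimize $\Omega(w,\rho)$ subject to $\E[w(X)]=1$. Statements about $R$ are understood to apply whenever its defining expectation exists.

Our tool is the following identity for real $u,r,p$, which is verified by expanding:
\begin{equation}\label{eq:id}
(u-r)^2=p(1-p)+(r-p)^2-u(1-u)+(1-2r)(u-p).
\end{equation}
We use it with $u$ a coordinate of $\pi$, $r$ a coordinate of $\rho$, and $p$ a coordinate of a candidate reference policy. After we multiply by $\zeta_a$ and sum over actions, the last term is the difference in value between two policies when action $a$ pays the \emph{score}
\[
s_\rho(a\mid x)=\zeta(a\mid x)\bigl(1-2\rho(a\mid x)\bigr).
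\]
We know the sign of this difference whenever one of the two policies maximizes the score. So call a policy $\rho_0\in\Pi$ \emph{self-greedy} if, at each $x$, it puts all its mass on actions maximizing $s_{\rho_0}(\cdot\mid x)$.

\begin{lemma}\label{lem:greedy}
Let $\rho_0\in\Pi$ be self-greedy and let $\kappa(x)=4\sumA\zeta(a\mid x)\rho_0(a\mid x)(1-\rho_0(a\mid x))$. Then for all $w$ and $\rho$,
\begin{align}
\Omega(w,\rho_0)&=\tfrac14\E[w^2(X)\kappa(X)],\label{eq:value}\\
\Omega(w,\rho)&\ge\Omega(w,\rho_0)+\E\Bigl[w^2(X)\sumA\zeta(a\mid X)\bigl(\rho(a\mid X)-\rho_0(a\mid X)\bigr)^2\Bigr].\label{eq:gap}
\end{align}
If $\E[\kappa^{-1}(X)]<\infty$ and $\E[w(X)]=1$, then $\Omega(w,\rho_0)\ge\frac14\E[\kappa^{-1}(X)]^{-1}$, with equality if and only if $w=\kappa^{-1}/\E[\kappa^{-1}(X)]$ almost surely.
\end{lemma}

\section{Optimal Retargeting}\label{sec:opt}

By Lemma~\ref{lem:greedy}, it only remains to write down a self-greedy policy.

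\subsection{The Binary-Action Case}\label{sec:binary}

Let $\A=\{-,+\}$, $\pi(x)=\pi(+\mid x)-\pi(-\mid x)$, and $\phi(x)=\phi(+\mid x)-\phi(-\mid x)$. A fair coin gives both actions score zero, so it is self-greedy. This yields Lemma~3.3 of \citet{kallus2021} unchanged.

\begin{lemma}\label{lem:binary}
Let $\rho_0(\pm\mid x)=\frac12$ and $v(x)=\frac{\sigma^2(+\mid x)}{1+\phi(x)}+\frac{\sigma^2(-\mid x)}{1-\phi(x)}$. Then $\rho_0$ minimizes $\Omega(w,\cdot)$ for every $w$. If $\E[v^{-1}(X)]<\infty$ and $w_0=v^{-1}/\E[v^{-1}(X)]$, then $(w_0,\rho_0)$ minimizes $\Omega$ subject to $\E[w(X)]=1$, and
\[
\Omega(w_0,\rho_0)=\frac1{2\E[v^{-1}(X)]},\qquad
R(\pi;w_0,\rho_0)=\frac{\E\bigl[v^{-1}(X)\pi(X)(\mu(+\mid X)-\mu(-\mid X))\bigr]}{2\E[v^{-1}(X)]}.
\]
\end{lemma}

\subsection{The Multiple-Action Case}\label{sec:multi}

With more actions, the vector $(\frac12,\dots,\frac12)$ has too much mass. We lower each coordinate until its score reaches a common level $\xi$, stopping early if the coordinate reaches zero. Throughout this subsection $\sigma^2(a\mid x)>0$. The original formulas also require this, since they divide by it.

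\begin{theorem}\label{thm:main}
Let
\begin{align*}
\xi(x)&=\max_{\varnothing\ne S\subseteq\A}\ (|S|-2)\Bigl(\sum_{a\in S}\frac1{\zeta(a\mid x)}\Bigr)^{-1},\\
\rho_0(a\mid x)&=\frac12\Bigl(1-\frac{\xi(x)}{\zeta(a\mid x)}\Bigr)_+,\\
\kappa(x)&=\sumA\Bigl(\zeta(a\mid x)-\frac{\xi^2(x)}{\zeta(a\mid x)}\Bigr)_+.
\end{align*}
Then $\rho_0\in\Pi$ and $\rho_0\in\argmin_\rho\Omega(w,\rho)$ for every $w$. If $\E[\kappa^{-1}(X)]<\infty$, so that $w_0=\kappa^{-1}/\E[\kappa^{-1}(X)]$ is defined, then also
\begin{align*}
(w_0,\rho_0)&\in\argmin_{w,\rho\,:\,\E[w(X)]=1}\Omega(w,\rho),\\
\Omega(w_0,\rho_0)&=\tfrac14\E[\kappa^{-1}(X)]^{-1},\\
R(\pi;w_0,\rho_0)&=\E[\kappa^{-1}(X)]^{-1}\,\E\Bigl[\kappa^{-1}(X)\sumA\bigl(\pi(a\mid X)-\rho_0(a\mid X)\bigr)\mu(a\mid X)\Bigr],
\end{align*}
and the minimizing pair is unique up to null sets.
\end{theorem}

Computing $\xi$ takes one sort: only sizes $|S|=k\ge2$ matter, and a best set of size $k$ consists of $k$ actions with largest $\zeta$.

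For comparison, Lemma~3.4 of \citet{kallus2021} asserts the same two optimality claims and two value formulas for
\[
\bar\xi=(m-2)\Bigl(\sumA\zeta_a^{-1}\Bigr)^{-1},\quad
\bar\rho_a=\frac12\Bigl(1-\frac{\bar\xi}{\zeta_a}\Bigr),\quad
\bar\kappa=\sumA\zeta_a+\frac{\bar\xi}2,\quad
\bar w=\frac{\bar\kappa^{-1}}{\E[\bar\kappa^{-1}(X)]}.
\]
The next lemma relates the two sets of formulas. It plays no part in the proof of the theorem.

\begin{lemma}\label{lem:compare}
Let $M=(2m^2+m-2)/(8(m-1))$.
\begin{enumerate}
\item[(i)] At each $x$, $\bar\rho=\rho_0$ if and only if $\bar\rho$ is nonnegative, which always holds when $m\le3$. In that case $\kappa=\sumA\zeta_a-(m-2)\bar\xi$.
\item[(ii)] At each $x$, $\kappa\le\bar\kappa\le M\kappa$. The first inequality is strict if $m\ge3$.
\item[(iii)] If $\E[\kappa^{-1}(X)]<\infty$, then $\Omega(\bar w,\rho_0)\le\frac{(M+1)^2}{4M}\,\Omega(w_0,\rho_0)$. For each $m$ this constant is the best possible.
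\end{enumerate}
\end{lemma}

By (ii), $w_0$ is defined exactly when $\bar w$ is, so Theorem~\ref{thm:main} adds no assumption. For $m=2$ the two statements coincide. For $m\ge3$, the originally stated optimal value is too large for every distribution. By uniqueness, $\bar\rho$ is optimal for all $w$ exactly when it is almost surely nonnegative, and $\bar w$ is optimal exactly when $\bar\kappa/\kappa$ is almost surely constant.

\section{Numerical Examples}\label{sec:examples}

Each example has $\sigma^2\equiv1$ and refutes one part of the original statement. The first two can be checked directly from the definition of $\Omega$.

\paragraph{The optimal value.}
Take no covariates and $\phi=(\frac13,\frac13,\frac13)$. Then $\bar\rho=(\frac13,\frac13,\frac13)$ and
$\Omega(1,\bar\rho)=\max_\pi\bigl(3\sum_a\pi_a^2-1\bigr)=2$.
This equals $\kappa/4$, whereas $\bar\kappa/4=19/8$.

\paragraph{The reference policy.}
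Take no covariates and $\phi=(0.7,0.1,0.1,0.1)$. Then $\bar\rho=(-\frac15,\frac25,\frac25,\frac25)$ and $\rho_0=(0,\frac13,\frac13,\frac13)$. Always choosing the first action shows that $\Omega(1,\bar\rho)\ge48/7$. Against $\rho_0$, the four deterministic policies give $100/21$, $20/3$, $20/3$, $20/3$. By convexity, $\Omega(1,\rho_0)=20/3<48/7$.

\paragraph{The weights.}
Take two equally likely contexts, with propensities $(\frac13,\frac13,\frac13)$ and $(\frac12,\frac14,\frac14)$. Here $\bar\rho=\rho_0$, but $\kappa=(8,9)$ and $\bar\kappa=(\frac{19}2,\frac{21}2)$. Hence $w_0=(\frac{18}{17},\frac{16}{17})$ and $\bar w=(\frac{21}{20},\frac{19}{20})$. By \eqref{eq:value}, $\Omega(w_0,\rho_0)=\frac{36}{17}<\frac{6777}{3200}=\Omega(\bar w,\bar\rho)$.

\section{Discussion}\label{sec:discussion}

\subsection{Comparison with the Original Proof}

The score $s_\rho$ already appears in Lemma~3.2 of \citet{kallus2021}, and his KKT conditions amount to self-greediness once the auxiliary variables are eliminated. The simplification is that \eqref{eq:id} proves this condition sufficient straight from the definition of $\Omega$. The term $-u(1-u)$ replaces the extreme-point lemma. The term $(1-2r)(u-p)$ replaces the constrained reformulation, its Lagrangian, the KKT theorem, and the separate case analysis for two actions. The term $p(1-p)$ supplies the optimal value, and $(r-p)^2$ adds uniqueness and the quantitative bound \eqref{eq:gap}.

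Both errors arise in computations that the original proof omits. Its multipliers are $\lambda_a=\bar\rho_a$, which need not be nonnegative. Its objective value is
\[
\sumA\zeta_a\bar\rho_a^2+\bar\xi=\frac14\Bigl(\sumA\zeta_a-2m\bar\xi+(m-2)\bar\xi\Bigr)+\bar\xi=\frac14\Bigl(\sumA\zeta_a-(m-2)\bar\xi\Bigr),
\]
which differs from $\bar\kappa/4$ when $m\ge3$.

\subsection{The Effect of the Correction}

Binary-action applications are unaffected. With three actions and constant variance, the optimal weights are proportional to $(\sum_a\phi_a^{-1}-1)^{-1}$, in place of $(\sum_a\phi_a^{-1}+\frac12)^{-1}$. The practical difference is small: for $m=3$ the constant in Lemma~\ref{lem:compare}(iii) is $1225/1216$, an excess of under $0.75\%$. It grows to about $1.31$ for $m=10$ and is asymptotic to $m/16$. These figures concern the criterion $\Omega$, and we make no claim about regret.

The bias-regularized weights in Appendix~A of \citet{kallus2021} keep their form once $\kappa$ is corrected. Indeed, when $\E[w]=1$,
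\[
\lambda^2\E[(w-1)^2]+\inf_\rho\Omega(w,\rho)=\tfrac14\E[(\kappa+4\lambda^2)w^2]-\lambda^2,
\]
which for $\lambda>0$ is minimized by $w\propto(\kappa+4\lambda^2)^{-1}$, again by Cauchy--Schwarz.

\section{Conclusion}

A reference policy is minimax as soon as it is greedy for its own score, and one quadratic identity proves this. The fair coin has this property for two actions, and a truncated shift of $(\frac12,\dots,\frac12)$ has it in general. Together with Cauchy--Schwarz, this gives the optimal retargeting weights for any number of actions.

\appendix

\section{Omitted Proofs}\label{app:proofs}

\begin{proof}[Proof of Lemma~\ref{lem:greedy}]
Fix $x$ and write $p_a=\rho_0(a\mid x)$. Apply \eqref{eq:id} to $(\pi_a,\rho_a,p_a)$, multiply by $\zeta_a$, and sum:
\begin{equation}\label{eq:sum}
\sum_a\zeta_a(\pi_a-\rho_a)^2
=\frac\kappa4+\sum_a\zeta_a(\rho_a-p_a)^2
-\underbrace{\sum_a\zeta_a\pi_a(1-\pi_a)}_{U}
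+\underbrace{\sum_a s_\rho(a)(\pi_a-p_a)}_{D}.
\end{equation}

\emph{Upper bound.} Let $\rho=\rho_0$ and let $\pi$ be any policy. Then $U\ge0$. By self-greediness, $D$ is an average score minus the maximum score, so $D\le0$. Thus \eqref{eq:sum} is at most $\kappa/4$.

\emph{Lower bound.} Let $\rho$ be arbitrary and let $\pi$ choose the first action maximizing $s_\rho(\cdot\mid x)$, in a fixed ordering of $\A$; this policy is measurable. Then $U=0$, and $D$ is the maximum score minus an average score, so $D\ge0$. Thus \eqref{eq:sum} is at least $\kappa/4+\sum_a\zeta_a(\rho_a-p_a)^2$.

Multiply both bounds by $w^2$ and take expectations. At $\rho=\rho_0$ they match, which gives \eqref{eq:value}, and the lower bound is then \eqref{eq:gap}.

\emph{Weights.} If $\E[\kappa^{-1}]<\infty$ and $\E[w]=1$, Cauchy--Schwarz gives $1=\E[w]^2\le\E[w^2\kappa]\,\E[\kappa^{-1}]$, with equality if and only if $w\propto\kappa^{-1}$ almost surely.
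\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:binary}]
Both scores of $\rho_0$ vanish, so Lemma~\ref{lem:greedy} applies. Since $1\pm\phi(x)=2\phi(\pm\mid x)$, we have $\kappa=\zeta_++\zeta_-=2v$. For the formula for $R$, substitute $w_0$ and $\pi(\pm\mid x)-\frac12=\pm\frac12\pi(x)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix $x$ and write $p_a=\rho_0(a\mid x)$. The definition of $\xi$ says that $\sum_{a\in S}(1-\xi/\zeta_a)\le2$ for every $S\subseteq\A$, with equality for some $S$. The largest subset sum of a list of numbers is the sum of their positive parts. Hence $\sum_a p_a=1$, and $\rho_0$ is a policy.

Its score is $\zeta_a(1-2p_a)=\min(\zeta_a,\xi)$. This is at most $\xi$, and equals $\xi$ whenever $p_a>0$. Hence $\rho_0$ is self-greedy.

Taking $|S|=2$ shows $\xi\ge0$, so
\[
4\zeta_ap_a(1-p_a)=\zeta_a-\min(\zeta_a,\xi)^2/\zeta_a=(\zeta_a-\xi^2/\zeta_a)_+,
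\]
and $\kappa$ is the function in Lemma~\ref{lem:greedy}. That lemma gives both optimality claims and the optimal value. It also forces any minimizing pair to have $w=w_0$ almost surely and, by \eqref{eq:gap} and $w^2\zeta>0$, to have $\rho=\rho_0$ almost surely. The formula for $R$ is its definition at $(w_0,\rho_0)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:compare}]
Write $T=\sum_a\zeta_a$ and $H=\sum_a\zeta_a^{-1}$, so that $\bar\xi H=m-2$ and $\sum_a\bar\rho_a=1$.

(i) If $\bar\rho\ge0$, then $\sum_{a\in S}(1-\bar\xi/\zeta_a)\le2$ for all $S$, with equality at $S=\A$. Hence $\xi=\bar\xi$, $\rho_0=\bar\rho$, and $\kappa=T-\bar\xi^2H=T-(m-2)\bar\xi$. The converse holds because $\rho_0\ge0$. If $m\le3$, then $\bar\xi/\zeta_a=(m-2)\zeta_a^{-1}/H\le1$, so $\bar\rho\ge0$.

(ii) We have $\kappa\le T\le\bar\kappa$, and $T<\bar\kappa$ if $m\ge3$. In \eqref{eq:sum} with $\rho=\rho_0$, the left side is nonnegative and $D\le0$. Therefore
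\begin{equation}\label{eq:gini}
\kappa\ge4\sum_a\zeta_a\pi_a(1-\pi_a)\quad\text{for every probability vector }\pi.
\end{equation}
The uniform $\pi$ gives $\kappa\ge4T(m-1)/m^2$. Cauchy--Schwarz gives $TH\ge m^2$, so $\bar\kappa\le T\bigl(1+(m-2)/(2m^2)\bigr)$. Dividing gives $\bar\kappa/\kappa\le M$.

(iii) Let $h=\bar\kappa/\kappa\in[1,M]$. By Lemma~\ref{lem:greedy} and the definition of $\bar w$,
\[
\frac{\Omega(\bar w,\rho_0)}{\Omega(w_0,\rho_0)}=\E[\bar w^2\kappa]\,\E[\kappa^{-1}]=\E[\bar w/h]\,\E[\bar wh].
\]
We follow the usual proof of Kantorovich's inequality. From $(h-1)(M-h)\ge0$ we get $h+M/h\le M+1$. Since $\E[\bar w]=1$,
\[
2\sqrt{M\,\E[\bar w/h]\,\E[\bar wh]}\le\E[\bar w(h+M/h)]\le M+1,
\]
which is the claimed bound.

For $m=2$ the constant is $1$ and is attained. For $m\ge3$, take two contexts, with $\zeta=(1,\dots,1)$ and $\zeta=(1,1,\epsilon,\dots,\epsilon)$, and give them probabilities proportional to $\bar\kappa$. Each then has $\bar w$-weighted probability $\frac12$. In the first context $h=M$, by (i). In the second, $\bar\kappa\to2$ as $\epsilon\to0$, while \eqref{eq:gini} with $\pi=(\frac12,\frac12,0,\dots,0)$ gives $\kappa\ge2$, so $h\to1$. The ratio therefore tends to $\frac14(1+M^{-1})(1+M)=(M+1)^2/(4M)$.
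\end{proof}

\end{document}
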